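# Logistic Side Information Reclassifies Partial Monitoring Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial monitoring (PM), an agent must keep its loss small while seeing only a feedback symbol that depends on a hidden outcome. Finite games are trivial, easy, hard or hopeless according to the linear span of their signal matrices. We show that this classification breaks down when the outcome follows a multinomial logistic model of an informative context. A game is then learnable exactly when the loss differences between its Pareto-optimal actions are functions of the columns of its feedback matrix. Many hopeless games satisfy this condition. For $d$-dimensional Gaussian contexts and full-rank slopes, the minimax regret of a nontrivial, non-degenerate game grows as $\log T$, $\sqrt T$ or $T$, and we determine the dependence on $d$ in high dimension. When the slopes have size $\rho$, every hopeless game that becomes learnable does so at a horizon of order $\rho^{-4}$. At almost every instance, one bounded covariate is already enough.

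## 1. Introduction

A partial monitoring game (Bartók et al., 2014) is specified by a loss matrix and a feedback matrix. On each round, an action and a hidden outcome select one entry of each, and the agent sees only the feedback entry. Without side information, the minimax regret over $T$ rounds is $0$ on *trivial* games, $\tilde\Theta(\sqrt T)$ on *easy* games, $\Theta(T^{2/3})$ on *hard* games and $\Theta(T)$ on *hopeless* games (Bartók et al., 2011).

In *contextual* PM, the outcome distribution depends on an observed context. Existing strategies are organized around the same four classes. `CBPside` (Bartók & Szepesvári, 2012) covers easy games, and Heuillet et al. (2024) propose `CBPside*` and `RandCBPside*` for easy and hard games. Balagopalan et al. (2026) obtain the rates $\sqrt T$ and $T^{2/3}$ for general model classes, and exclude hopeless games by assumption. The lower bounds that justify this division use a constant context.

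The construction of Heuillet et al. rests on a closure property: a linear outcome distribution induces a linear feedback distribution for every action. They remark that their approach extends to a logistic setting, in which each action's feedback is fitted by its own logistic regression. However, logistic models lack the closure property. When an action merges several outcomes into one symbol, the result is generally not logistic, and its shape depends on what was merged. This leads to our question: ***If the outcome itself is logistic, which games can be learned, and how fast?***

**Contributions.** 1) We show that any action with two distinct feedback symbols generically determines the whole parameter, up to finitely many relabelings. 2) We derive a new classification with matching upper and lower bounds. Dynamic pricing, a hard game, has regret $\Theta(d\log T)$, and so do some hopeless games. 3) We show that the curvature of the feedback determines the joint law of symbols that are never observed together. This gives the exact order, $\rho^{-4}$, of the horizon at which weak side information starts to help. 4) We show that, at almost every instance, learnability needs neither full rank nor unbounded contexts.

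## 2. Preliminaries on Logistic Partial Monitoring

A game has $N$ actions, $M$ outcomes, a loss matrix $\mathbf L\in[0,1]^{N\times M}$ with rows $L_a$, and a feedback matrix $\mathbf H$. Both matrices and the horizon $T$ are known.

### 2.1 Finite games with side information

At round $t$, the agent observes a context $x_t\in\mathbb R^d$, drawn i.i.d., and plays an action $I_t$. An outcome $J_t\sim p_\theta(x_t)$ is drawn and the agent observes $\mathbf H[I_t,J_t]$. With $\mathrm{gap}(a,p)=L_ap-\min_kL_kp$, the regret is
$$R_T(\theta)=\mathbb E\sum_{t=1}^T\mathrm{gap}\big(I_t,p_\theta(x_t)\big).$$

**Logistic setting.** The parameter is $\theta=(b,A)\in\mathbb R^M\times\mathbb R^{M\times d}$, and
$$p_\theta(x)=\mathrm{sm}(b+Ax),\qquad \mathrm{sm}(z)_j=\frac{e^{z_j}}{\sum_k e^{z_k}}.$$
We normalize $\mathbf 1^\top b=0$ and $\mathbf 1^\top A=0$, and write $\|\theta\|$ for the Frobenius norm. The rows $A_j$ are the *slopes*.

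If $A=0$ is allowed, the classical lower bounds apply. To express that the context is informative, we fix $B>0$ and $\kappa>1$ and define, for $d\ge M-1$,
$$\Theta_\rho=\{\theta:\ \|b\|\le B,\ \text{the $M-1$ largest singular values of $A$ lie in }[\rho,\kappa\rho]\}.$$
We write $R_T^\star$ for the minimax regret over $\Theta_\rho$ when $x_t\sim\mathcal N(0,I_d)$.

**Other relevant settings.** Kirschner et al. (2023) study contextual games whose observations are linear in the parameter, so observability remains a linear condition. Identification through the functional form of a model is an old idea in econometrics. The closest precedent that we know is the partially observed bivariate probit model of Poirier (1980), which also has a relabeling ambiguity. See also Jiang & Tanner (1999) on mixtures of experts. Logarithmic regret under i.i.d. contexts and a margin condition is known for bandits (Goldenshluger & Zeevi, 2013; Bastani et al., 2021), and our passage from estimation error to regret follows that work.

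### 2.2 Structure of the games

**Definition 2.1 (Cells, Bartók et al., 2011).** The cell $\mathcal C_a$ is the set of outcome distributions at which $a$ is optimal. The action is *Pareto-optimal* if $\dim\mathcal C_a=M-1$, *dominated* if $\mathcal C_a=\emptyset$, and *degenerate* otherwise. Two Pareto-optimal actions are *neighbors* if their cells meet in dimension $M-2$.

An action is *blind* if its row of $\mathbf H$ is constant. The set $\mathcal P$ contains one action for each Pareto-optimal loss row, chosen non-blind when possible. We assume that the game is nontrivial, that is, $|\mathcal P|\ge2$. The neighbor graph on $\mathcal P$ is connected (Lattimore & Szepesvári, 2020, Chapter 37).

**Definition 2.2 (Signals).** A *signal* is a set $O=\{j:\mathbf H[a,j]=\omega\}$ that is neither empty nor the set of all outcomes. The signal matrix $S_a$ has one indicator row per symbol of action $a$. Let $V\subseteq\mathbb R^M$ be the span of the rows of all the $S_a$. The game is *globally observable* if $L_i-L_j\in V$ for all $i,j\in\mathcal P$, and *hopeless* otherwise.

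**Definition 2.3 (Joint observability).** Two outcomes are *twins* if their columns in $\mathbf H$ coincide. The game is *jointly observable* if $L_i-L_j$ takes equal values on twins, for all $i,j\in\mathcal P$.

Let $G$ be the group of permutations that send each outcome to a twin, acting on the rows of $\theta$. The parameters $\theta$ and $g\theta$ produce the same feedback laws for $g\in G$. In a jointly observable game, they also give the same gaps to the actions in $\mathcal P$.

**Difference between global and joint observability.** Global observability asks that each loss difference be a *sum* of functions of individual actions' symbols. Joint observability allows *any* function of the tuple of symbols, even though the agent sees only one of them per round. Every game whose feedback columns are distinct is jointly observable.

## 3. Towards a logistic classification

### 3.1 What a single action reveals

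Call $\theta$ *free* if the vectors $A_j-A_1$, $j\ge2$, are linearly independent over $\mathbb Q$. Every element of $\Theta_\rho$ is free. Almost every $\theta$ is free, even when $d=1$.

**Lemma 3.1.** Let $\theta$ be free, let $O$ be a signal, and put $f_\theta(x)=\sum_{j\in O}p_\theta(x)_j$.

(a) If $f_{\theta'}=f_\theta$ on a set of positive Lebesgue measure, then $\theta'=g\theta$ for a permutation $g$ that preserves $O$.

(b) If the derivative $\partial_hf_\theta$ in a normalized direction $h$ vanishes on a set of positive measure, then $h=0$.

The proof is in Appendix A. The lemma has no linear analogue: in a linear model, adding a vector orthogonal to $V$ to the intercept changes no feedback law, however rich the contexts are.

### 3.2 Instantiating the strategy

Lemma 3.1 suggests a division of labor. A short exploration phase resolves the relabelings, and greedy play then supplies the precision. Let $\pi_\theta(x)\in\mathcal P$ be an optimal action for $p_\theta(x)$, and let $Y_t$ be the one-hot encoding of the feedback. *Least squares* means minimizing $\sum_t\|Y_t-S_{I_t}p_{\theta'}(x_t)\|^2$ over $\theta'$.

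> **Algorithm 1.** Input: a compact parameter set $\mathcal K$, a length $n$ and a radius $r$.
>
> 1. Play uniformly random actions for $n$ rounds. Let $\hat\theta_0$ be the least-squares estimate over $\mathcal K$.
> 2. For $k=0,1,\dots$, play $\pi_{\hat\theta_k}(x_t)$ for $2^kn$ rounds. Let $\hat\theta_{k+1}$ be the least-squares estimate from these rounds over $\{\theta'\in\mathcal K:\|\theta'-\hat\theta_0\|\le r\}$.

**Regret analysis.** We turn Lemma 3.1 into a stability inequality whose constant does not depend on $d$. We combine it with a bound showing that the regret of greedy play is quadratic in the estimation error. Upper bounds are proved in Appendix B and lower bounds in Appendix C.

**Theorem 3.2.** Let $d\ge M-1$ and $T\ge\max(2,d^2)$. There are constants $c,C>0$, depending only on the game, $B$, $\kappa$ and $\rho$, such that the following hold.

(a) If the game is not jointly observable, then $R_T^\star\ge cT$.

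(b) If it is jointly observable and some Pareto-optimal action is not blind, then
$$c\,d\log T\le R_T^\star\le C\,d\log T.$$

(c) If it is jointly observable and every Pareto-optimal action is blind, then $R_T^\star\le C\sqrt{dT}$. If moreover no action is degenerate, then $R_T^\star\ge c\sqrt T$, and $R_T^\star\ge c\sqrt{dT}$ when $d\ge\log T$.

Algorithm 1 attains both upper bounds.

Neither local nor global observability appears in the statement. Apple Tasting falls under (b), and the Label Efficient game falls under (c). Dynamic pricing falls under (b), because its columns are distinct and every price above the lowest is Pareto-optimal and non-blind. For that game, guarantees based on global observability give $T^{2/3}$.

## 4. The weak and low-dimensional settings

### 4.1 Weak slopes

As $\rho\to0$, a hopeless game must become hopeless again. The first derivative of the feedback in $x$ cannot prevent this, but the second derivative can. Define the *jet* of $(b,A)$ as the list of values, gradients and Hessians at $x=0$ of the functions $x\mapsto\sum_{j\in O}\mathrm{sm}(b+Ax)_j$, over all signals $O$.

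**Lemma 4.1.** If $(b,A)$ and $(b',A')$ have the same jet and both slope matrices have rank $M-1$, then $\mathrm{sm}(b)$ and $\mathrm{sm}(b')$ give the same mass to every class of twins.

**Theorem 4.2.** Consider a game that is hopeless and jointly observable.

(a) If $B$ is large enough, there are $\varepsilon_0,\rho_0,c>0$ such that $R_T^\star\ge\varepsilon_0T$ whenever $\rho\le\rho_0$ and $T\le c\rho^{-4}$.

(b) For every $\varepsilon>0$, there are $\rho_\varepsilon,C_\varepsilon>0$ such that $R_T^\star\le\varepsilon T$ whenever $\rho\le\rho_\varepsilon$ and $T\ge C_\varepsilon d\rho^{-4}$.

These constants depend on neither $d$ nor $\rho$.

The exponent is therefore $4$ for every such game, however many actions' symbols the loss depends on. Both results are proved in Appendix D.

### 4.2 Few covariates

Gaussian contexts with full-rank slopes occasionally make one outcome nearly certain. Learnability does not depend on this.

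**Theorem 4.3.** Let $d\ge1$, let the contexts have any density with bounded support, and let $\mathcal K=\{\theta:\|\theta\|\le B\}$. If the game is jointly observable, then the following hold for almost every $\theta\in\mathcal K$ and all $T\ge2$.

(a) With $n=\lceil\sqrt T\rceil$ and $r=0$, Algorithm 1 has $R_T(\theta)\le C_\theta\sqrt T$.

(b) With $n=\lceil\log^2T\rceil$ and $r=(\log T)^{-1/4}$, it has $R_T(\theta)\le C_\theta\log^2T$, provided that a non-blind action of $\mathcal P$ is optimal with positive probability.

If the game is not jointly observable and $B$ is large enough, there are $g\in G$, $c>0$ and a nonempty open subset of $\mathcal K$ on which every strategy has $R_T(\theta)+R_T(g\theta)\ge cT$.

## 5. Use-case: monitoring a classifier whose records cannot be joined

Heuillet et al. (2024) use PM to monitor the errors of a deployed classifier. Suppose that, for each input, the auditor may see either the prediction $y_1\in\{\pm1\}$ or the true label $y_2\in\{\pm1\}$, but never both. The auditor chooses which one to see and simultaneously guesses whether $y_1\ne y_2$. A wrong guess costs $1$.

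Here $V=\mathrm{span}\{1,y_1,y_2\}$ and the loss difference is $\pm y_1y_2$, so the game is hopeless. Its four columns are distinct and no action is blind, so Theorem 3.2 gives regret $\Theta(d\log T)$.

To see the mechanism, write the logits as $\alpha y_1+\beta y_2+\gamma y_1y_2$, with $\alpha,\beta,\gamma$ affine in $x$. Then
$$\mathbb E[y_1\mid x]=\frac{\tanh\alpha+\tanh\beta\tanh\gamma}{1+\tanh\alpha\tanh\beta\tanh\gamma}.$$
The interaction $\gamma$ is invisible at any single context, but it shapes the way one marginal varies across contexts.

## 6. Conclusion

With informative logistic side information, learnability is decided by which feedback columns coincide. Outside degenerate games, the rate is decided by whether some Pareto-optimal action sees anything at all.

The results assume a well-specified model, and we make no claim of computational efficiency, since the least-squares problem is not convex. Two gaps remain: the exact rate in Theorem 3.2(c) when degenerate actions are present, and the dependence on $d$ in Theorem 4.2.

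## References

- Anandkumar, A., Hsu, D., and Kakade, S. A method of moments for mixture models and hidden Markov models. COLT, 2012.
- Balagopalan, K., Qin, H., Jun, K.-S., and Zhang, C. Efficient contextual partial monitoring with general function approximation. arXiv:2610.19804, 2026.
- Bartlett, P., Bousquet, O., and Mendelson, S. Local Rademacher complexities. *Ann. Statist.*, 2005.
- Bartók, G., Foster, D., Pál, D., Rakhlin, A., and Szepesvári, C. Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.*, 2014.
- Bartók, G., Pál, D., and Szepesvári, C. Minimax regret of finite partial-monitoring games in stochastic environments. COLT, 2011.
- Bartók, G. and Szepesvári, C. Partial monitoring with side information. ALT, 2012.
- Bastani, H., Bayati, M., and Khosravi, K. Mostly exploration-free algorithms for contextual bandits. *Manage. Sci.*, 2021.
- Gill, R. and Levit, B. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
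- Goldenshluger, A. and Zeevi, A. A linear response bandit problem. *Stochastic Systems*, 2013.
- Heuillet, M., Ahmad, O., and Durand, A. Randomized confidence bounds for stochastic partial monitoring. arXiv:2402.05002, 2024.
- Jiang, W. and Tanner, M. On the identifiability of mixtures-of-experts. *Neural Networks*, 1999.
- Kirschner, J., Lattimore, T., and Krause, A. Linear partial monitoring for sequential decision making. *JMLR*, 2023.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Li, K.-C. On principal Hessian directions for data visualization and dimension reduction. *JASA*, 1992.
- Maurer, A. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
- Poirier, D. Partial observability in bivariate probit models. *J. Econometrics*, 1980.
- Ritt, J. F. A factorization theory for functions $\sum a_ie^{\alpha_ix}$. *Trans. AMS*, 1927.

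## A. Proof of Lemma 3.1

The functions involved are real-analytic in $x$, so an identity on a set of positive measure holds everywhere. Exponentials with distinct exponents are linearly independent over the polynomials. Put
$$F=\sum_{j\in O}e^{b_j+A_jx},\qquad \bar F=\sum_{j\notin O}e^{b_j+A_jx},$$
and define $F',\bar F'$ from $\theta'$ in the same way.

**Part (a).** The hypothesis reads $F\bar F'=F'\bar F$. In the spirit of Ritt (1927), we factor exponential sums as polynomials.

The slopes of $\theta$ and $\theta'$ generate a group $\Gamma\cong\mathbb Z^k$. The exponential sums with exponents in $\Gamma$ form a ring of Laurent polynomials in $k$ variables. This ring has unique factorization, and its units are the monomials.

For a nonzero element $U$, let $W(U)\subseteq\mathbb R^k$ be the span of the differences of its exponents. The Newton polytope of a product is the Minkowski sum of the Newton polytopes of the factors (Ostrowski's theorem). Hence $W(UU')=W(U)+W(U')$. Since $\theta$ is free,
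$$\dim W(F)=|O|-1,\qquad \dim W(\bar F)=M-|O|-1,\qquad W(F)\cap W(\bar F)=0.$$
A common divisor $U$ of $F$ and $\bar F$ thus has $W(U)=0$ and is a monomial. So $F$ and $\bar F$ are coprime, which gives $F'=UF$ and $\bar F'=U\bar F$ for some $U$.

The sum $F'$ has at most $|O|$ terms, so $\dim\big(W(U)+W(F)\big)\le|O|-1$. This forces $W(U)\subseteq W(F)$. Likewise $W(U)\subseteq W(\bar F)$, and therefore $U$ is a monomial.

Comparing terms, the rows of $\theta'$ are those of $\theta$, permuted within $O$ and within its complement, plus a common shift. The normalization makes the shift zero.

**Part (b).** Let $h_j(x)$ be the affine function given by row $j$ of $h$. The hypothesis reads $\bar F\,\partial_hF=F\,\partial_h\bar F$, that is,
$$\sum_{j\in O,\,k\notin O}\big(h_j(x)-h_k(x)\big)\,e^{b_j+b_k+(A_j+A_k)x}=0.$$
By freeness, the exponents $A_j+A_k$ are distinct. Hence $h_j=h_k$ for all $j\in O$ and $k\notin O$. All rows of $h$ are therefore equal, and the normalization gives $h=0$. ∎

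## B. Regret analysis of Algorithm 1

The game is jointly observable and nontrivial, so it has at least one signal. We treat two regimes together.

- **Gaussian regime** (Theorem 3.2): $\mathcal K=\Theta_\rho$, and constants are uniform in $\theta$ and $d$.
- **Bounded regime** (Theorem 4.3): $\theta$ is fixed and constants may depend on it. We exclude a $G$-invariant null set, made of the non-free parameters and the exceptions in Lemma B.1.

For distinct $i,j\in\mathcal P$, the row $\ell=L_i-L_j$ has entries of both signs. With $\ell^\pm$ its positive and negative parts, define
$$\psi(z)=\log\sum_k\ell_k^+e^{z_k}-\log\sum_k\ell_k^-e^{z_k}.$$
Then $\psi(z)$ has the sign of $\ell\,\mathrm{sm}(z)$, and $|\ell\,\mathrm{sm}(z)|\le|\psi(z)|$. The function $\psi$ is $2$-Lipschitz. If $s$ is the indicator of $\{\ell>0\}$ minus its mean, then
$$\psi(z+ts)=\psi(z)+t\quad\text{for all }t. \tag{1}$$

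### B.1 The regret of greedy play

**Lemma B.1.** Under $\theta$, ties between actions of $\mathcal P$ have probability zero, and for all $\theta'$,
$$\mathbb E\,\mathrm{gap}\big(\pi_{\theta'}(x),p_\theta(x)\big)\le C\|\theta'-\theta\|^2.$$

*Proof.* Let $z(x)$ and $z'(x)$ be the logits under $\theta$ and $\theta'$, and put $D(x)=2\|z(x)-z'(x)\|$. If $\pi_{\theta'}(x)=i$ and $\pi_\theta(x)=j$, then $\psi(z)\ge0\ge\psi(z')$, so the gap is at most $\psi(z)\le D$. It suffices to bound $\mathbb E[D\,\mathbb 1\{|\psi(z)|\le D\}]$ for each pair.

*Gaussian regime.* Choose $u$ with $Au=s$ and $\|u\|\le\sqrt M/\rho$. Write $x=x_\perp+\xi u/\|u\|$ with $x_\perp\perp u$, and condition on $x_\perp$. By (1), $\psi(z)=\lambda(\xi-\xi_0)$, where $\lambda=1/\|u\|$ and $\xi_0$ depends only on $x_\perp$. In particular, ties have probability zero.

We have $D\le D_0(1+|\xi|)$, where $D_0=D(x_\perp)+2\|\theta'-\theta\|$ satisfies $\mathbb ED_0^2\le16\|\theta'-\theta\|^2$. There are two cases.

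- If $D_0>\lambda/2$, the conditional expectation is at most $CD_0\le CD_0^2/\lambda$.
- Otherwise, on the event $\lambda|\xi-\xi_0|\le D_0(1+|\xi|)$, the numbers $1+|\xi|$ and $1+|\xi_0|$ are within a factor $2$ of each other. The event thus lies in an interval of length $4D_0(1+|\xi_0|)/\lambda$. On the event, $D$ times the normal density is at most $CD_0/(1+|\xi_0|)$. The conditional expectation is again at most $CD_0^2/\lambda$.

*Bounded regime.* Here $D\le C\|\theta'-\theta\|$. By (1), replacing $b$ with $b+ts$ shifts the law of $\psi(z(x))$ by $t$. The Hardy–Littlewood maximal function of a probability measure on $\mathbb R$ is finite almost everywhere. By Fubini's theorem, for almost every $\theta$ there is $C_\theta$ such that $\mathbb P(|\psi(z)|\le w)\le C_\theta w$ for all $w>0$. Both claims follow. ∎

### B.2 Stability

For a possibly randomized rule $\pi$ that maps contexts to actions, let
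$$\mathcal D_\pi(\theta,\theta')^2=\mathbb E\big\|S_{\pi(x)}\big(p_\theta(x)-p_{\theta'}(x)\big)\big\|^2.$$

**Lemma B.2.** (a) For the uniform rule and all $\theta'\in\mathcal K$, we have $\mathcal D_{\mathrm{unif}}(\theta,\theta')\ge c\min_{g\in G}\|g\theta'-\theta\|$.

(b) Suppose that a non-blind action of $\mathcal P$ is optimal with positive probability. There is $r_0>0$ such that $\mathcal D_{\pi_\vartheta}(\theta,\theta')\ge c\|\theta'-\theta\|$ for all $\vartheta,\theta'\in\mathcal K$ within distance $r_0$ of $\theta$.

In the Gaussian regime, $x\mapsto p_\theta(x)$ maps onto the open simplex. The hypothesis of (b) then holds whenever $\mathcal P$ contains a non-blind action.

*Proof.* In the Gaussian regime, three parameters involve at most $3M$ directions of $\mathbb R^d$. By rotation invariance we may assume $d\le3M$. It thus suffices to argue by compactness for fixed $d$. In the bounded regime, the sequence $\theta_n$ below is constant.

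(a) Suppose that the ratio of $\mathcal D_{\mathrm{unif}}$ to the minimum tends to zero along $(\theta_n,\theta_n')$. Relabel $\theta_n'$ so that the minimum is attained at the identity, and pass to limits $\theta,\theta'$. Then $\mathcal D_{\mathrm{unif}}(\theta,\theta')=0$.

By Lemma 3.1(a), $\theta'=g\theta$. The permutation $g$ is unique because the rows of $\theta$ are distinct. It therefore preserves every signal and belongs to $G$. Hence the minimum tends to zero, and $\theta'=\theta$.

Along a subsequence, $(\theta_n'-\theta_n)/\|\theta_n'-\theta_n\|$ converges to a unit vector $h$. Fatou's lemma gives $S_a\partial_hp_\theta(x)=0$ almost surely for every $a$. This contradicts Lemma 3.1(b).

(b) If the claim fails, there are $\theta_n,\theta_n',\vartheta_n$ with a common limit $\theta$ along which the ratio tends to zero. Ties have probability zero, so $\pi_{\vartheta_n}(x)=\pi_\theta(x)$ eventually, for almost every $x$. Fatou's lemma gives $S_{\pi_\theta(x)}\partial_hp_\theta(x)=0$ almost surely, for some unit $h$. This contradicts Lemma 3.1(b) on the set where $\pi_\theta$ plays a given non-blind action. ∎

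### B.3 Least squares

**Lemma B.3.** Collect $n$ samples with a fixed rule $\pi$, and compute the least-squares estimate $\hat\theta$ over a compact set containing $\theta$. Suppose that every candidate $\theta'$ has the same feedback laws as some parameter within distance $\mathcal D_\pi(\theta,\theta')/c$ of $\theta$. Then, for all $u>0$, with probability at least $1-e^{-u}$,
$$\mathcal D_\pi(\theta,\hat\theta)^2\le C(d+u)/n.$$

*Proof.* We use the following special case of Bartlett et al. (2005, Theorem 3.3). Consider a class of functions $\varphi$ with values in $[-2,2]$ and $\mathbb E\varphi^2\le8\,\mathbb E\varphi$. Suppose that, for every $\tau>0$, the Rademacher average of $\{\varphi:\mathbb E\varphi\le\tau\}$ is at most $\lambda\sqrt\tau$. Then, with probability at least $1-e^{-u}$, every $\varphi$ in the class satisfies $\mathbb E\varphi\le2\mathbb E_n\varphi+C(\lambda^2+u/n)$, where $\mathbb E_n$ is the empirical mean.

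Let $\varphi_{\theta'}$ be the squared loss of $\theta'$ minus that of $\theta$. Then $\mathbb E\varphi_{\theta'}=\mathcal D_\pi(\theta,\theta')^2$ and $\mathbb E\varphi_{\theta'}^2\le8\,\mathbb E\varphi_{\theta'}$. By hypothesis, the functions with $\mathbb E\varphi\le\tau$ are indexed by points of a ball of radius $\sqrt\tau/c$ around $\theta$.

The loss is a Lipschitz function of the $M$ logits. By the vector contraction inequality (Maurer, 2016), its Rademacher average is at most a constant times that of the logits, taken with an independent sign for each sample and coordinate. Over the ball, the latter is at most
$$\frac{\sqrt\tau}{c}\sqrt{\frac{M(1+\mathbb E\|x\|^2)}{n}}.$$
So $\lambda^2\le Cd/n$. Since $\mathbb E_n\varphi_{\hat\theta}\le0$, the claim follows. ∎

### B.4 Conclusion

**Theorems 3.2(c) and 4.3(a).** Take $r=0$. Lemmas B.2(a) and B.3 give $\mathbb E\min_g\|\hat\theta_0-g\theta\|^2\le Cd/n$. The actions of $\mathcal P$ have the same gaps under $\theta$ and $g\theta$, so Lemma B.1 gives $R_T\le n+CdT/n$. Choose $n=\lceil\sqrt{dT}\rceil$ for the first theorem and $n=\lceil\sqrt T\rceil$ for the second.

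**Theorems 3.2(b) and 4.3(b).** For the first theorem, take $r=r_0/2$ and $n=\lceil C(d+\log T)/r^2\rceil$. For the second, use the stated values and assume that $T$ is large, since bounded $T$ is absorbed in $C_\theta$. In both cases $r\le r_0/2$, and with probability at least $1-1/T$ some $g\in G$ satisfies $\|\hat\theta_0-g\theta\|\le r$.

Condition on the exploration data and on this event, and treat $g\theta$ as the true parameter. All later candidates lie within $r_0$ of it. Given the past, the samples of epoch $k$ are i.i.d., so Lemmas B.2(b) and B.3 give
$$\mathbb E\|\hat\theta_{k+1}-g\theta\|^2\le\frac{Cd}{2^kn}.$$
By Lemma B.1, each epoch after the first costs at most $Cd$. Therefore $R_T\le2n+1+Cd\log T$. ∎

## C. Lower bounds

### C.1 Games that are not jointly observable

Let $g$ be a transposition of twins that changes some $L_i-L_j$ with $i,j\in\mathcal P$. We first show that some Pareto cell is not invariant under $g$.

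Suppose that all of them are. For neighbors $i,j$, the facet $\mathcal C_i\cap\mathcal C_j$ is then invariant, and it spans the kernel of $\ell=L_i-L_j$. Hence $\ell\circ g=\pm\ell$. The sign is positive because $\ell<0$ on the invariant interior of $\mathcal C_i$. By connectivity, all differences are invariant, a contradiction.

Consequently, there is a small closed ball $\mathcal U$ in the interior of one Pareto cell such that $g\mathcal U$ lies in the interior of another. An action that is optimal at an interior point of $\mathcal C_i$ has loss row $L_i$. By compactness,
$$\mathrm{gap}(a,p)+\mathrm{gap}(a,gp)\ge c\qquad\text{for all actions $a$ and all }p\in\mathcal U.$$
The histories have the same law under $\theta$ and $g\theta$, so
$$R_T(\theta)+R_T(g\theta)\ge cT\,\mathbb P\big(p_\theta(x)\in\mathcal U\big).$$

For Theorem 3.2(a), take $\theta\in\Theta_\rho$ supported on the first $M-1$ coordinates of $x$. The probability is then positive and does not depend on $d$. For Theorem 4.3, take $\mathrm{sm}(b)$ near the center of $\mathcal U$ and $A$ near zero. ∎

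### C.2 From regret to estimation

Fix neighbors $i,j$, with $\ell,\psi,s$ as in Appendix B. Split $x=(x',x'')$ with $x'\in\mathbb R^{M-1}$. Choose a normalized $A_0\in\mathbb R^{M\times(M-1)}$ whose singular values all equal $\sqrt\kappa\rho$, and choose $u$ with $A_0u=s$.

Let $m=d-M+2$, so that $d/(M-1)\le m\le d$. For $w=(w_0,w'')\in\mathbb R^m$, put $\xi_w=w_0+\langle w'',x''\rangle$, and let $\theta_w$ be the parameter with logits
$$A_0x'+\xi_ws=A_0(x'+\xi_wu).$$
For a small constant $\bar w$, we have $\theta_w\in\Theta_\rho$ whenever $\|w\|\le\bar w$. Let $\mathrm{reg}_w(\pi)$ be the expected one-round regret of a rule $\pi$ under $\theta_w$.

**Lemma C.1.** If $\bar w$ is small enough, then $\mathrm{reg}_w(\pi)+\mathrm{reg}_{w'}(\pi)\ge c\|w-w'\|^2$ for all $\pi$ and all $\|w\|,\|w'\|\le\bar w$.

*Proof.* Take a relative interior point of $\mathcal C_i\cap\mathcal C_j$. It lies in the open simplex and has a convex neighborhood $\mathcal U$ covered by the two cells. On $\mathcal U$, the optimal loss is $\big((L_i+L_j)p-|\ell p|\big)/2$. Let $p,p'\in\mathcal U$ lie on opposite sides of the facet. Since $\mathrm{gap}(a,(p+p')/2)\ge0$, every action satisfies
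$$\mathrm{gap}(a,p)+\mathrm{gap}(a,p')\ge\min(|\ell p|,|\ell p'|). \tag{2}$$

Put $\chi(y)=\psi(A_0y)$, so that $\chi(y+tu)=\chi(y)+t$. With $y_\perp$ the projection orthogonal to $u$, the pair $(y_\perp,\chi(y))$ is a coordinate system with constant Jacobian. For a small $\eta>0$ and a suitable center $y_\perp^0$, the map $y\mapsto\mathrm{sm}(A_0y)$ sends
$$Q=\{y:\|y_\perp-y_\perp^0\|\le\eta,\ |\chi(y)|\le2\eta\}$$
into $\mathcal U$. Moreover, $|\ell\,\mathrm{sm}(A_0y)|\ge c|\chi(y)|$ on $Q$.

Fix $x''$ such that $|\xi_w|,|\xi_{w'}|\le\eta$, and put $\delta=|\xi_w-\xi_{w'}|$. With probability at least $c\delta$, the vector $x'$ lies in $Q$ and $-\chi(x')$ lies in the middle half of the interval between $\xi_w$ and $\xi_{w'}$. On this event, $x'+\xi_wu$ and $x'+\xi_{w'}u$ both lie in $Q$. Their $\chi$-values have opposite signs and size at least $\delta/4$. By (2), the sum of the two regrets is at least
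$$c\,\mathbb E\big[\delta^2\,\mathbb 1\{|\xi_w|,|\xi_{w'}|\le\eta\}\big].$$
We have $\mathbb E\delta^2=\|w-w'\|^2$ and $\mathbb E\delta^4\le3\|w-w'\|^4$. For small $\bar w$, the Cauchy–Schwarz inequality shows that the indicator removes at most half of $\mathbb E\delta^2$. ∎

Let $\pi_t$ be the rule that a strategy applies at round $t$. It is determined by the past. Let $\tilde w_t$ minimize $\mathrm{reg}_w(\pi_t)$ over $\|w\|\le\bar w$. Lemma C.1 gives $\mathrm{reg}_w(\pi_t)\ge c\|\tilde w_t-w\|^2$.

Draw the coordinates of $w$ independently from the squared-cosine density on $[-\bar w/\sqrt m,\bar w/\sqrt m]$. The Fisher information of this prior has trace at most $Cm^2$. The van Trees inequality (Gill & Levit, 1995), applied to each coordinate and combined with Cauchy–Schwarz, gives
$$\mathbb E\,\mathrm{reg}_w(\pi_t)\ge\frac{cm^2}{\mathcal I_t+Cm^2}. \tag{3}$$
Here $\mathcal I_t$ is the prior average of the trace of the Fisher information in the rounds before $t$. The score of an outcome $J$ is $(s_J-\mathbb E[s_J\mid x])\,(1,x'')$. A round therefore contributes at most $1+\|x''\|^2$ to the trace, and nothing if its action is blind.

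### C.3 Conclusion

**Theorem 3.2(b).** We have $\mathcal I_t\le m(t-1)$. Summing (3) gives $R_T^\star\ge cm\log\big(1+T/(Cm)\big)\ge c\,d\log T$.

**Theorem 3.2(c).** Let $\bar n$ be the expected number of non-blind plays under the prior. Every non-blind action is dominated, so its gap is bounded below on the simplex. The Bayes regret is thus at least $c\bar n$.

Let $K=C(d+\log T)$. The chi-square tail bound shows that the part of $1+\|x''\|^2$ exceeding $K$ has expectation at most $1/T$. Hence $\mathcal I_t\le K\bar n+1$, and
$$R_T^\star\ge c\max\Big\{\bar n,\ \frac{Tm^2}{K\bar n+Cm^2}\Big\}\ge c\min\big\{T,\ m\sqrt{T/K}\big\}.$$
This is at least $c\sqrt{dT}$ when $d\ge\log T$. Fixing $w''=0$, the same argument applies with $m=K=1$ and gives $c\sqrt T$. ∎

## D. Regret analysis for weak slopes

### D.1 Proof of Lemma 4.1

The argument is a form of simultaneous diagonalization, as in spectral methods for latent variable models (Anandkumar et al., 2012). If the game has no signal, all outcomes are twins and there is nothing to prove.

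Let $p=\mathrm{sm}(b)$, and view elements of $\mathbb R^M$ as random variables under $p$. For $v\in V$, define the bilinear form
$$\beta_v(f,f')=\mathbb E_p\big[(v-\mathbb E_pv)ff'\big].$$
Define a linear surjection $U:\mathbb R^{1+d}\to\mathbb R^M$ by $U(t,x)=(t-\mathbb E_p[Ax])\mathbf 1+Ax$. Define $p'$, $\beta_v'$ and $U'$ from $(b',A')$ in the same way.

Put $z=U(0,x)$. The first two derivatives of $\epsilon\mapsto\langle v,\mathrm{sm}(b+\epsilon Ax)\rangle$ at zero are $\beta_v(\mathbf 1,z)$ and $\beta_v(z,z)$. Also, $\beta_v(\mathbf 1,\mathbf 1)=0$. Equality of the jets therefore means that, for all $v\in V$,
$$\mathbb E_pv=\mathbb E_{p'}v,\qquad\beta_v(U\cdot,U\cdot)=\beta_v'(U'\cdot,U'\cdot).$$

Let $v_0$ be the indicator of a signal. The function $v_0-\mathbb E_pv_0$ vanishes nowhere, so $\beta_{v_0}$ and $\beta'_{v_0}$ are nondegenerate. The kernels of $U$ and $U'$ then both equal the radical of the common pulled-back form. Hence there is an invertible $\Phi$ with $U'=\Phi U$. It satisfies
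$$\Phi\mathbf 1=\mathbf 1,\qquad\mathbb E_{p'}[\Phi f]=\mathbb E_pf,\qquad\beta_v'(\Phi f,\Phi f')=\beta_v(f,f').$$

Put $\mu_v=(v-\mathbb E_pv)/(v_0-\mathbb E_pv_0)$. For all $f$ and $f'$,
$$\beta_{v_0}'\big(\Phi(\mu_vf),\Phi f'\big)=\beta_v(f,f')=\beta'_v(\Phi f,\Phi f')=\beta_{v_0}'\big(\mu_v\Phi f,\Phi f'\big).$$
So $\Phi$ commutes with multiplication by each $\mu_v$. Since it fixes $\mathbf 1$, it fixes every polynomial in the $\mu_v$. In particular, it fixes the indicator of each joint level set $E$ of these functions. It follows that
$$p'(E)=p(E),\qquad\beta_{v_0}'(\mathbb 1_E,\mathbf 1)=\beta_{v_0}(\mathbb 1_E,\mathbf 1).$$
Together, these equalities show that $p$ and $p'$ agree on $E\cap\{v_0=1\}$ and on $E\cap\{v_0=0\}$. The values of $v_0$ and of all the $\mu_v$ determine the value of every $v\in V$, and conversely. The nonempty sets of this form are therefore exactly the classes of twins. ∎

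### D.2 Proof of Theorem 4.2(b)

Write $A=\rho\bar A$, so that $(b,\bar A)\in\Theta_1$. Play uniformly at random for $n\ge d$ rounds. For a signal $O$ of action $a$, let $\zeta=N\,\mathbb 1\{I=a,\ J\in O\}$. This variable is observable, and $\mathbb E[\zeta\mid x]=f_\theta(x)$.

Gaussian integration by parts, used as in Li (1992), shows that the means of
$$\zeta,\qquad\rho^{-1}\zeta x,\qquad\rho^{-2}\zeta(xx^\top-I_d)$$
are $\mathbb Ef_\theta$, $\rho^{-1}\mathbb E\nabla f_\theta$ and $\rho^{-2}\mathbb E\nabla^2f_\theta$. The first three derivatives of $\mathrm{sm}$ are bounded, and $\mathbb E\|Ax\|\le C\rho$. These means are therefore within $C\rho$ of the jet of $(b,\bar A)$, in operator norm.

Since $\zeta$ is bounded, Bernstein's inequality and a union bound over a $1/4$-net of the sphere bound the expected sampling error by $C\rho^{-2}\sqrt{d/n}$. Choose $(\hat b,\hat A)\in\Theta_1$ whose jet is closest to the empirical one. Its jet differs from the true jet by at most $C\rho+C\rho^{-2}\sqrt{d/n}$ in expectation.

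By Lemma 4.1 and compactness, for each $\varepsilon'>0$ there is $\eta>0$ with the following property: two elements of $\Theta_1$ whose jets are within $\eta$ give masses within $\varepsilon'$ to every class of twins. The value of $\eta$ does not depend on $d$, because two parameters involve at most $2M$ directions.

For small $\rho$ and $n=\lceil C_{\varepsilon'}d\rho^{-4}\rceil$, the two jets are within $\eta$ with probability at least $1-\varepsilon'$. Commit to an action of $\mathcal P$ that is optimal for $\mathrm{sm}(\hat b)$. By joint observability, its expected gap is at most $C(\varepsilon'+\rho)$. Hence $R_T\le n+C(\varepsilon'+\rho)T$. This is at most $\varepsilon T$ when $\varepsilon'$ and $\rho$ are small and $T\ge2n/\varepsilon$. ∎

### D.3 Proof of Theorem 4.2(a)

By connectivity, some neighbors $i,j$ have $\ell=L_i-L_j\notin V$. Choose $w\perp V$ with $\ell w\ne0$, and a relative interior point $p^0$ of their common facet. Since $\mathbf 1\in V$, for small $\eta>0$ the vectors $p^\pm=p^0\pm\eta w$ are distributions. They lie in the interiors of the two cells.

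The Jacobian of $\mathrm{sm}$ at the logits of $p$ is $\Lambda_p=\mathrm{diag}(p)-pp^\top$, which is invertible on $\mathbf 1^\perp$. Let $\bar A$ act only on $x'\in\mathbb R^{M-1}$, with all singular values equal to $\sqrt\kappa$. Define $\theta^\pm$ by
$$\mathrm{sm}(b^\pm)=p^\pm,\qquad A^\pm=\rho\,\Lambda_{p^\pm}^{-1}\Lambda_{p^0}\bar A.$$
Both parameters lie in $\Theta_\rho$ if $\eta$ is small and $B$ is large. Taylor's theorem gives
$$p_{\theta^\pm}(x)=p^\pm+\rho\Lambda_{p^0}\bar Ax+O(\rho^2\|x'\|^2).$$

Since $S_ap^+=S_ap^-$, the two feedback laws of any action differ by $O(\rho^2\|x'\|^2)$. For $\rho\le1$, every symbol has probability at least $ce^{-C\|x'\|}$. Bounding the Kullback–Leibler divergence by the chi-square divergence, each round contributes at most
$$C\rho^4\,\mathbb E\big[\|x'\|^4e^{C\|x'\|}\big]\le C\rho^4.$$
For $T\le c\rho^{-4}$, Pinsker's inequality shows that the two laws of the history are within total variation distance $1/2$.

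If $\rho$ is small and $\|x_t'\|\le1$, then $p_{\theta^+}(x_t)$ and $p_{\theta^-}(x_t)$ lie in fixed compact subsets of the interiors of the two cells. The two gaps of any action then sum to at least a positive constant. The event $\|x_t'\|\le1$ has constant probability and is independent of the past. Hence $R_T(\theta^+)+R_T(\theta^-)\ge2\varepsilon_0T$ for a constant $\varepsilon_0>0$. ∎
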